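\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\uq}{\underline q}
\newcommand{\commit}{\texttt{COMMIT}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Convex-Hull Certificates for Multi-Sensor Fusion Systems\\ under Semantic Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-sensor fusion systems can be certified against rotations, shifts and other semantic transformations by evaluating a smoothed detector at finitely many transformed inputs, called anchors. The main theorem of \commit{} (Huang et al., 2024) bounds the $q$-percentile at any transformed input by the percentile of level $\Phi(\Phi^{-1}(q)-r)$ at one anchor within normalized distance $r$. In this work, we determine the best possible level when the nearby anchors are used together. It is an explicit, dimension-free function of $r$ and of the distance $\delta$ from the input to the convex hull of those anchors. It equals the earlier level when $\delta=r$, is strictly larger otherwise, and falls short of $q$ by only $O(\delta+r^2)$. The proof rests on a sharp convex-order inequality for centered Gaussian mixtures. For one-parameter transformations we obtain the optimal certificate under the assumption and the measurements of \commit. For smooth transformations with $m$ parameters and $M$ anchors, the loss in level drops from order $M^{-1/m}$ to order $M^{-2/m}$, and no certificate of this form does better. The smoothed detector and the sampling at each anchor are unchanged.
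\end{abstract}

\section{Introduction}

The perception module of an autonomous vehicle usually fuses camera images with LiDAR point clouds, and a physical change to the scene can mislead both sensors at once~\cite{cao}. Huang et al.~\cite{commit} introduced \commit{} to certify such systems against semantic transformations. Their method smooths the detector with Gaussian noise and takes the median of its output~\cite{cohen,chiang}. It then evaluates a lower percentile at each point of a grid of transformations. The smallest of these values is a lower bound for the median under every transformation.

The strength of this certificate depends on how far the percentile level must be lowered. The known level comes from comparing two Gaussian distributions, which leaves three problems.
(1)~\textbf{Isolated anchors}: a transformed input normally lies between several grid points, but only one of them is used.
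(2)~\textbf{First-order loss}: the level falls linearly with the grid spacing, so the grid must be fine. The rotation experiments of~\cite{commit} take $600\times1000$ detector calls per scene.
(3)~\textbf{Unknown optimum}: the two-Gaussian comparison is tight, but this does not tell us what a whole grid can certify.

We treat these problems in turn.
(1)~We compare the noise distribution at a transformed input with a mixture of the distributions at the surrounding anchors, and identify the worst case exactly.
(2)~We show that only the distance to the convex hull of the anchors has a first-order cost.
(3)~We construct detectors that match our bounds.

\paragraph{\underline{Technical Contributions.}} We strengthen the main theorem of~\cite{commit} while keeping its form.
\begin{itemize}
\item We prove detection and bounding box certificates with an explicit level $\Psi_{r,\delta}(q)$, which is optimal for every $r$, $\delta$ and $q$ (Theorems~\ref{thm:main} and~\ref{thm:box}). The level of~\cite{commit} is the extreme case $\delta=r$.
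\item We prove that, among centered mixtures of bounded Gaussian shifts in any dimension, the symmetric two-point mixture has the largest likelihood ratio in convex order (Lemma~\ref{lem:cx}).
\item Under the fine partition assumption of~\cite{commit}, we obtain a strictly better level with no further information. For one parameter, as in rotation and shifting, this level is optimal (Theorem~\ref{thm:fine}).
\item For affine one-parameter transformations, we find the largest valid level on every grid (Theorem~\ref{thm:cell}). For smooth transformations, we reduce the number of anchors needed for a loss $\varepsilon$ from order $\varepsilon^{-m}$ to order $\varepsilon^{-m/2}$, with a matching lower bound (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Related Work}

\textbf{Certification against semantic transformations.}
TSS~\cite{tss} and TPC~\cite{tpc} cover a family of transformed inputs by certified balls. \commit~\cite{commit}, the closest work to ours, carries this argument over to median smoothing with two modalities. Cullen et al.~\cite{cullen} combine certificates at several inputs, again through a union of balls. Other approaches change the smoothing distribution, by randomizing the transformation~\cite{fischer,gsmooth}, by aligning the noise with the data~\cite{niazi}, or by mixing discrete and continuous noise~\cite{delattre}. We keep the smoothed model fixed and certify inputs outside the union of balls.

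\textbf{Certificates that use additional information.}
Levine et al.~\cite{levine} and Mohapatra et al.~\cite{mohapatra} give tight certificates from the value and gradient of a smoothed classifier at one input, and Li et al.~\cite{dsrs} use a second noise distribution. Our certificates need neither estimate. The proof of Theorem~\ref{thm:cell} borrows the zero-gradient case of~\cite{levine,mohapatra}. The quadratic rate alone could also be derived from the curvature bound in~\cite{levine}; the exact level in Theorem~\ref{thm:main} comes from a different argument.

\textbf{Comparison of Gaussian mixtures.}
Replacing several hypotheses by a mixture is the classical method of least favorable distributions~\cite{lehmann}. In differential privacy, Choquette-Choo et al.~\cite{mog} dominate a mixture of vector shifts by the mixture of their norms, which discards the cancellation that we exploit. Lee and Ma~\cite{leema} compare different divergences between Gaussian mixtures up to dimension-free constants. The last step in our proof of Lemma~\ref{lem:cx} is the volatility comparison method of Hajek~\cite{hajek} and El Karoui et al.~\cite{elkaroui}. To our knowledge, the lemma and the resulting certificate are new.

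\section{Convex-Hull Certification for Multi-Sensor Fusion Systems}

This section states our results. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Threat Model and Certification Goal}

\textbf{Notation.}
An input consists of an image $x\in\R^d$ and a point cloud $p\in\R^{3\times N}$, which receive Gaussian noise of standard deviations $\sigma_x$ and $\sigma_p$. We use the normalized coordinates $w=(x/\sigma_x,p/\sigma_p)\in\R^D$, where $D=d+3N$, so that the noise is $Z\sim\mathcal N(0,I_D)$. Norms are Euclidean, $\Phi$ is the standard normal distribution function, and $\xi,\xi_1,\xi_2,\xi_3$ are independent standard normal scalars. For a Borel function $g:\R^D\to\R$ and $q\in(0,1)$, the smoothed output is
\[
h_q(w)=\sup\{y\in\R:\Pr[g(w+Z)\le y]\le q\}.
\]
It is nondecreasing in $q$. Median smoothing is the case $q=1/2$.

\textbf{Threat model.}
Fix a clean input and a transformation $T=\{T_x,T_p\}$. The adversary chooses any $z\in\cS\subseteq\R^m$ and presents
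\[
\Gamma(z)=\big(T_x(x,z)/\sigma_x,\ T_p(p,z)/\sigma_p\big).
\]
The certifier evaluates the smoothed detector at the \emph{anchors} $a_i=\Gamma(\alpha_i)$, where $\alpha_1,\dots,\alpha_M\in\cS$.

\textbf{Certification goal.}
Given $\Gamma$, the anchors and $q$, we call a level $\uq\in(0,1)$ \emph{valid} if
\begin{equation}\label{eq:valid}
h_q(\Gamma(z))\ \ge\ \min_{1\le i\le M}h_{\uq}(a_i)
\end{equation}
for all $z\in\cS$ and all Borel confidence scores $g:\R^D\to[0,1]$. Its \emph{loss} is $q-\uq$. We want the largest valid level, and our optimality claims refer to certificates of this form.

If every $\Gamma(z)$ is within distance $r$ of an anchor, then the \emph{single-anchor level} $\Phi(\Phi^{-1}(q)-r)$ is valid. This is Theorem~3.1 of~\cite{commit}, where $r^2=M_x^2/\sigma_x^2+M_p^2/\sigma_p^2$ and $M_x,M_p$ are the interpolation errors of the two modalities. That theorem must be read with the same anchor serving both modalities; see Appendix~\ref{app:fine}.

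\subsection{Constructing the Percentile Level via Hull Covers}

\begin{definition}
Let $r>0$ and $0\le\delta\le r$. The anchors form an \emph{$(r,\delta)$-hull cover} if, for every $z\in\cS$, the set $A_z$ of anchors within distance $r$ of $\Gamma(z)$ is nonempty and $\dist(\Gamma(z),\conv A_z)\le\delta$.
\end{definition}

An $(r,r)$-hull cover is an ordinary cover by balls of radius $r$. On a smooth curve, $r$ is of the order of the grid spacing, while $\delta$ is of the order of its square.

Put $\rho=\sqrt{r^2-\delta^2}$ and
\[
W=e^{\delta\xi_1-r^2/2}\cosh(\rho\xi_2).
\]
This random variable is positive, has mean one and has no atoms. With $\kappa_t$ its $t$-quantile, define
\begin{equation}\label{eq:psi}
\Psi_{r,\delta}(q)=\E\big[W\,\one\{W\le\kappa_q\}\big]=\int_0^q\kappa_t\,dt .
\end{equation}
Then $\Psi_{r,\delta}$ is an increasing homeomorphism of $[0,1]$. For $\delta>0$ it can be computed from one-dimensional integrals, by solving the first of the following equations for $b$:
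\begin{equation}\label{eq:compute}
q=\E\,\Phi\Big(b-\frac{\log\cosh(\rho\xi)}{\delta}\Big),\qquad
\Psi_{r,\delta}(q)=\E\,\Phi\Big(b-\delta-\frac{\log\cosh(\rho\xi+\rho^2)}{\delta}\Big).
\end{equation}

\begin{lemma}\label{lem:psi}
Let $q\in(0,1)$ and $s=\Phi^{-1}(\frac{1+q}2)$.
\begin{enumerate}
\item[(a)] $\Psi_{r,r}(q)=\Phi(\Phi^{-1}(q)-r)$ and $\Psi_{r,0}(q)=\Phi(s-r)-\Phi(-s-r)$.
\item[(b)] If $\delta<r$, then $\Psi_{r,\delta}(q)>\Phi(\Phi^{-1}(q)-r)$.
\item[(c)] $\displaystyle \Psi_{r,\delta}(q)\ \ge\ e^{-\rho^2/2}\,\Phi(\Phi^{-1}(q)-\delta)\ \ge\ q-\frac{\delta}{\sqrt{2\pi}}-\frac{qr^2}{2}$.
\end{enumerate}
\end{lemma}

\subsection{General Detection Certification}

\begin{theorem}\label{thm:main}
Let $q\in(0,1)$, $r>0$ and $0\le\delta\le r$. If the anchors form an $(r,\delta)$-hull cover, then for every confidence score $g$ and every $z\in\cS$,
\[
h_q(\Gamma(z))\ \ge\ \min_{1\le i\le M}h_{\uq}(a_i),\qquad\text{where}\quad \uq=\Psi_{r,\delta}(q).
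\]
Conversely, for all such $q,r,\delta$ there is a transformation with an $(r,\delta)$-hull cover for which no larger level is valid.
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:main}. The transformation need not be continuous. The argument treats each $z$ separately and uses only the anchors in $A_z$, so $r$ and $\delta$ may be chosen cell by cell. By Lemma~\ref{lem:psi}, the theorem contains the single-anchor certificate and strictly improves its level whenever $\delta<r$.
\end{remark}

The main ingredient reduces any number of anchors, in any position, to two. For integrable random variables, write $X\preceq Y$ if $\E\varphi(X)\le\E\varphi(Y)$ for every convex Lipschitz function $\varphi:\R\to\R$.

\begin{lemma}\label{lem:cx}
Let $b_1,\dots,b_n\in\R^D$ satisfy $\|b_i\|\le\rho$, and let $\lambda$ be a probability vector with $\sum_i\lambda_ib_i=0$. Then
\[
\sum_i\lambda_i\,e^{\langle b_i,Z\rangle-\|b_i\|^2/2}\ \preceq\ e^{-\rho^2/2}\cosh(\rho\xi).
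\]
\end{lemma}

\begin{proof}[Proof Sketch]
Replacing the noise by a Brownian motion turns both sides into martingales started at $1$. When the right-hand martingale has value $l$ at time $t$, its squared volatility is $\rho^2(l^2-e^{-t\rho^2})$. Two applications of Jensen's inequality bound the squared volatility of the left-hand martingale by the same expression. We show that the value function of the right-hand martingale is convex, and conclude with It\^o's formula. Appendix~\ref{app:cx} gives the details.
\end{proof}

\subsection{General IoU Certification for 3D Bounding Boxes}

Let $g_1,\dots,g_7$ be the coordinates of the predicted box. Write $h_{j,q}$ for the smoothed version of $g_j$, and $B_q(w)=(h_{j,q}(w))_{j\le7}$ for the smoothed box.

\begin{theorem}\label{thm:box}
Suppose that the anchors form an $(r,\delta)$-hull cover. Put $\uq=\Psi_{r,\delta}(q)$ and $\bar q=1-\Psi_{r,\delta}(1-q)$. Then, for all $z\in\cS$ and all $j$,
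\[
h_{j,q}(\Gamma(z))\in I_j:=\Big[\min_i h_{j,\uq}(a_i),\ \max_i h_{j,\bar q}(a_i)\Big].
\]
Neither level can be improved as a function of $q,r,\delta$. In particular, for any ground truth box $B_{gt}$,
\[
\mathrm{IoU}\big(B_q(\Gamma(z)),B_{gt}\big)\ \ge\ \inf_{B\in I_1\times\dots\times I_7}\mathrm{IoU}(B,B_{gt}).
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:psi}, each $I_j$ is contained in the interval that Theorem~3.5 of~\cite{commit} gives for the same $r$. The geometric IoU bound in Theorem~3.6 of that paper takes only such intervals as input, so it can be applied to ours.
\end{remark}

\subsection{Instantiating Certification for Concrete Transformations}

\textbf{Transformations given by an oracle.}
Let $\cS$ be a box divided into cells by a rectangular grid, with an anchor at each vertex. For a cell $Q$, let $c_x(Q)$ and $c_p(Q)$ be the diameters of the image components and of the point cloud components of its anchors. We call $c>0$ a \emph{chord bound} if $c_x(Q)^2+c_p(Q)^2\le c^2$ for all $Q$. Under its fine partition assumption, \commit{} bounds these diameters and certifies at the level $\Phi(\Phi^{-1}(q)-c)$.

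\begin{theorem}\label{thm:fine}
Suppose that the fine partition assumption (Assumption~\ref{ass:fine}) holds with threshold $\tau$, that all cells have $\ell_\infty$ diameter below $\tau$, and that $c$ is a chord bound. Let $\theta=\sqrt3/2$ if $m=1$, and $\theta=\sqrt{7/8}$ otherwise. Then the level
\[
\Psi_{c,\theta c}(q)\ >\ \Phi(\Phi^{-1}(q)-c)
\]
is valid. For $m=1$ it is optimal: for every grid and every $c$, some continuous transformation satisfies these hypotheses and admits no larger valid level.
\end{theorem}

\textbf{Affine and nearly affine transformations.}
A hull cover measures $r$ from the input to the farthest anchor used. The following companion result uses the radius of a cell instead, which is preferable when the cell is almost flat.

\begin{theorem}\label{thm:cell}
Let $R>0$ and $\delta\ge0$. Suppose that each $\Gamma(z)$ is within distance $\delta$ of the convex hull of a set of anchors that fits in some ball of radius $R$. Then the level
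\[
\Psi_{R,0}\big(\Phi(\Phi^{-1}(q)-\delta)\big)
\]
is valid. If $\Gamma$ is affine and nonconstant on an interval, both endpoints give anchors, and $2R$ is the largest distance between consecutive anchors, then $\Psi_{R,0}(q)$ is the largest valid level.
\end{theorem}

\textbf{Lipschitz and smooth transformations.}
We next determine how the loss decays with the number of anchors.

\begin{theorem}\label{thm:rate}
Let $\cS=[0,1]^m$, let $\Gamma$ be $L_1$-Lipschitz with $L_1>0$, and fix $q\in(0,1)$.
\begin{enumerate}
\item[(a)] For a suitable choice of at most $M$ anchors, Theorem~\ref{thm:main} has loss $o(M^{-1/m})$.
\item[(b)] If $\Gamma$ has an $L_2$-Lipschitz Jacobian in operator norm, then on the uniform grid with $M=(K+1)^m$ vertices, Theorem~\ref{thm:main} has loss at most
\[
\frac{m}{K^2}\Big(\frac{L_2}{8\sqrt{2\pi}}+\frac{qL_1^2}{2}\Big)=O(M^{-2/m}).
\]
\item[(c)] If $\Gamma(\cS)$ has positive $m$-dimensional Hausdorff measure, there is $\nu=\nu(\Gamma,D,q)>0$ with the following property. For any $M$ anchors, every single-anchor level has loss at least $\nu M^{-1/m}$, and every valid level has loss at least $\nu M^{-2/m}$.
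\end{enumerate}
\end{theorem}

The certifier does not have to know $L_1$ or $L_2$. It can measure $r$ and $\delta$ by rendering a finer grid, on which the detector is never run.

\begin{lemma}\label{lem:oracle}
Suppose that Assumption~\ref{ass:fine} holds, and take the anchors from any rectangular grid. Refine it to a grid with cells of $\ell_\infty$ diameter below $\tau$ and chord bound $c$. For a coarse cell $Q$, let $A_Q$ be its anchors and let $Y_Q$ be the set of values of $\Gamma$ at the fine vertices in $Q$. Then the anchors form an $(r,\delta)$-hull cover with
\[
r=c+\max_Q\max_{y\in Y_Q,\,a\in A_Q}\|y-a\|,\qquad
\delta=c+\max_Q\max_{y\in Y_Q}\dist(y,\conv A_Q).
\]
In the setting of Theorem~\ref{thm:rate}(b), a refinement with spacing $O(K^{-2})$ gives loss $O(K^{-2})$.
\end{lemma}

\section{Numerical Evaluation}

Table~\ref{tab:levels} evaluates the closed forms of Lemma~\ref{lem:psi}(a) for median smoothing and an affine one-parameter transformation. The single-anchor certificate is given its best radius, namely half the largest gap. These are values of the formulas; we have not run experiments on trained detectors.

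\begin{table}[h]
\centering
\caption{Valid levels for $q=1/2$ when the largest gap between anchors is $2R$. Larger is better.}
\label{tab:levels}
\begin{tabular}{lccccc}
\toprule
$R$ & $0.1$ & $0.25$ & $0.5$ & $1$ & $2$\\
\midrule
Single-anchor level $\Phi(-R)$ & $0.460$ & $0.401$ & $0.309$ & $0.159$ & $0.023$\\
Optimal level $\Psi_{R,0}(1/2)$ & $0.498$ & $0.487$ & $0.449$ & $0.325$ & $0.089$\\
\bottomrule
\end{tabular}
\end{table}

A loss of $0.01$ allows $R\approx0.025$ with single anchors and $R\approx0.217$ with Theorem~\ref{thm:cell}, so the grid can be more than eight times coarser. The gain is smaller when only a chord bound is known. For $m=1$ and $c\to0$, Lemma~\ref{lem:psi}(c) shows that Theorem~\ref{thm:fine} multiplies the loss by at most $\sqrt3/2+o(1)$. Since that theorem is optimal, the quadratic rate requires more geometric information, such as that in Lemma~\ref{lem:oracle}.

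\section{Conclusion}

We determined the optimal percentile level for certifying a smoothed detector from a hull cover. It improves the certificate of \commit{} under that framework's own assumption, and for smooth transformations it reduces the number of anchors to the order of its square root. Our lower bounds concern certificates of the form~\eqref{eq:valid} and do not restrict other ways of combining detector calls. We do not claim that Theorem~\ref{thm:fine} is optimal for $m\ge2$, or Theorem~\ref{thm:cell} for $\delta>0$.

\appendix
\bigskip
\noindent There are three appendices.
\begin{itemize}
\item Appendix~\ref{app:fine} states the fine partition assumption and explains why a common anchor is needed.
\item Appendix~\ref{app:proofs} proves all the results of the main text.
\item Appendix~\ref{app:mc} describes certification from finitely many noise samples.
\end{itemize}

\section{Details of the Fine Partition Assumption}\label{app:fine}

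We use Assumption~A.1 of~\cite{commit}, for the fixed clean input only.

\begin{assumption}\label{ass:fine}
There is $\tau>0$ such that the following holds for each of the maps $T_x(x,\cdot)$ and $T_p(p,\cdot)$. If $P\subseteq\cS$ is a polytope of $\ell_\infty$ diameter below $\tau$, then the image of $P$ has the same Euclidean diameter as the image of its vertex set.
\end{assumption}

\begin{remark}
In Theorem~3.1 of~\cite{commit}, the errors $M_x$ and $M_p$ are defined by separate minimizations over the anchors, whereas the proof uses one anchor for both. The difference matters. Let $\sigma_x=\sigma_p=1$, and let $z\in[0,1]^2$ set one pixel to $w_1=z_1$ and one point coordinate to $w_2=z_2$. With anchors at $(0,0)$, $(\frac12,\frac12)$ and $(1,1)$, separate minimization gives $M_x=M_p=\frac14$. For $g(w)=\Phi(w_1-w_2)$ we have $h_q(w)=\Phi(w_1-w_2+\sqrt2\,\Phi^{-1}(q))$. The resulting lower bound for the median would be $\Phi(-\frac12)$, but the median at $z=(0,1)$ is $\Phi(-1)$. This issue does not affect the grids used in~\cite{commit}, where any vertex of the current cell serves both modalities.
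\end{remark}

\section{Proofs}\label{app:proofs}

For a Borel set $E\subseteq\R^D$, put $u_E(w)=\Pr[w+Z\in E]$. This function is smooth, and it takes values in $(0,1)$ unless it is identically $0$ or $1$. We also write
\[
X_\eta(y)=e^{\eta y-\eta^2/2},\qquad C_\eta(y)=\tfrac12\big(X_\eta(y)+X_\eta(-y)\big)=e^{-\eta^2/2}\cosh(\eta y),
\]
so that $W=X_\delta(\xi_1)C_\rho(\xi_2)$. The Neyman--Pearson lemma~\cite{lehmann,cohen} gives
\begin{equation}\label{eq:np}
u_E(w+v)\ \ge\ \Phi\big(\Phi^{-1}(u_E(w))-\|v\|\big).
\end{equation}
If $v\ne0$ and $0<u_E(w)<1$, equality holds only when $E$ is, up to a null set, a half-space with outer normal $v$.

\subsection{Proof of Lemma~\ref{lem:psi}: Properties of the Level}

Define
\[
a_\pm=(\delta,\pm\rho,0,\dots,0),\qquad E_t=\{y\in\R^D:X_\delta(y_1)C_\rho(y_2)\le\kappa_t\}.
\]
The function $X_\delta(y_1)C_\rho(y_2)$ is the density of $\frac12\mathcal N(a_+,I)+\frac12\mathcal N(a_-,I)$ relative to $\mathcal N(0,I)$. Since $E_t$ is symmetric in $y_2$,
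\begin{equation}\label{eq:extremal}
u_{E_t}(0)=t,\qquad u_{E_t}(a_+)=u_{E_t}(a_-)=\Psi_{r,\delta}(t).
\end{equation}
For $\delta>0$, the set $E_q$ has the form $\{y_1\le b-\delta^{-1}\log\cosh(\rho y_2)\}$, which gives~\eqref{eq:compute}.

(a) The set $E_q$ is $\{y_1\le\Phi^{-1}(q)\}$ when $\delta=r$, and $\{|y_2|\le s\}$ when $\delta=0$. Apply~\eqref{eq:extremal}.

(b) Apply~\eqref{eq:np} to $E_q$ with $w=0$ and $v=a_\pm$. If equality held, $E_q$ would be a half-space with outer normal $a_+$ and also one with outer normal $a_-$. For $\rho>0$ these are distinct vectors of equal length, so this is impossible.

(c) Since $C_\rho\ge e^{-\rho^2/2}$, we have $\Psi_{r,\delta}(q)\ge e^{-\rho^2/2}u_{E_q}((\delta,0,\dots,0))$. Now~\eqref{eq:np} gives the first inequality. For the second, use $e^{-\rho^2/2}\ge1-r^2/2$ and $q-\delta/\sqrt{2\pi}\le\Phi(\Phi^{-1}(q)-\delta)\le q$. \qed

\subsection{Proof of Lemma~\ref{lem:cx}: Comparison of Centered Mixtures}\label{app:cx}

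Let $\varphi$ be convex and, after scaling, $1$-Lipschitz. Mollification approximates $\varphi$ uniformly and preserves both properties, so we may assume that $\varphi$ is smooth. The map $\rho\mapsto C_\rho(\xi)$ is continuous in $L^1$, so we may also assume that $\max_i\|b_i\|<\rho$.

\textbf{Step 1: a gradient bound.}
For $t\ge0$ and $y\in\R^D$, put
\[
\zeta_i=\langle b_i,y\rangle-t\|b_i\|^2/2,\qquad \Lambda(t,y)=\sum_i\lambda_ie^{\zeta_i}.
\]
Fix a unit vector $\omega$ and let $\lambda_i^\pm=\lambda_i(1\pm\langle b_i,\omega\rangle/\rho)$. Both $\lambda^+$ and $\lambda^-$ are probability vectors, because $\|b_i\|\le\rho$ and $\sum_i\lambda_ib_i=0$. By Jensen's inequality,
\[
\Lambda\pm\rho^{-1}\langle\nabla\Lambda,\omega\rangle=\sum_i\lambda_i^\pm e^{\zeta_i}\ \ge\ \exp\Big(\sum_i\lambda_i^\pm\zeta_i\Big).
\]
Multiply these two inequalities and use $\lambda^++\lambda^-=2\lambda$:
\[
\Lambda^2-\rho^{-2}\langle\nabla\Lambda,\omega\rangle^2\ \ge\ \exp\Big(2\sum_i\lambda_i\zeta_i\Big)=\exp\Big(-t\sum_i\lambda_i\|b_i\|^2\Big).
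\]
For $t>0$ the right side exceeds $e^{-t\rho^2}$. As $\omega$ was arbitrary,
\begin{equation}\label{eq:grad}
\Lambda>e^{-t\rho^2/2},\qquad \|\nabla\Lambda\|^2\le\rho^2\big(\Lambda^2-e^{-t\rho^2}\big)\qquad(t>0).
\end{equation}

\textbf{Step 2: the value function.}
Put
\[
k(t,s)=e^{-t\rho^2/2}\cosh(\rho s),\qquad v(t,s)=\E\,\varphi\big(k(1,s+\sqrt{1-t}\,\xi)\big).
\]
Both functions are continuous on $[0,1]\times\R$. For $t<1$ they are smooth and solve $\partial_tf+\frac12\partial_s^2f=0$. Also $k(t,s)=\E\,k(1,s+\sqrt{1-t}\,\xi)$.

Let $\Omega=\{(t,l):0<t<1,\ l>e^{-t\rho^2/2}\}$. Define $V$ on $\overline\Omega$ by
\[
V(t,k(t,s))=v(t,s)\qquad(s\ge0).
\]
It is continuous on $\overline\Omega$ and smooth on $\Omega$, and
\begin{equation}\label{eq:boundary}
V(1,l)=\varphi(l),\qquad V(0,1)=\E\varphi(C_\rho(\xi)),\qquad |V(t,l)|\le|\varphi(0)|+l .
\end{equation}
Since $(\partial_sk)^2=\rho^2(k^2-e^{-t\rho^2})$, the chain rule gives
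\begin{equation}\label{eq:pde}
\partial_tV+\tfrac12\rho^2\big(l^2-e^{-t\rho^2}\big)\,\partial_l^2V=0\qquad\text{on }\Omega.
\end{equation}

\textbf{Step 3: convexity of the value function.}
Fix $t\in(0,1)$ and $s>0$. Let $\theta=1-t$, and let $\phi_\theta$ be the density of $\mathcal N(0,\theta)$. Differentiating under the expectation and using that $\sinh$ is odd, we get
\begin{align*}
\partial_sv(t,s)&=\rho e^{-\rho^2/2}\int_0^\infty\varphi'(k(1,y))\sinh(\rho y)\,\big[\phi_\theta(y-s)-\phi_\theta(y+s)\big]\,dy\\
&=2\rho e^{-\rho^2/2-s^2/(2\theta)}\int_0^\infty\varphi'(k(1,y))\sinh(\rho y)\sinh(sy/\theta)\,\phi_\theta(y)\,dy .
\end{align*}
The same formula with $\varphi'$ replaced by $1$ gives $\partial_sk(t,s)$. Hence
\[
\partial_lV(t,k(t,s))=\frac{\partial_sv(t,s)}{\partial_sk(t,s)}=\int_0^\infty\varphi'(k(1,y))\,\pi_s(dy),
\]
where $\pi_s$ is the probability measure on $(0,\infty)$ with density proportional to $\sinh(\rho y)\sinh(sy/\theta)\phi_\theta(y)$. In particular $|\partial_lV|\le1$.

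For $s'>s$, the ratio $\sinh(s'y/\theta)/\sinh(sy/\theta)$ increases with $y$. Indeed, its logarithmic derivative is $[f(s'y/\theta)-f(sy/\theta)]/y$, where $f(a)=a\coth a$ is increasing. Thus $\pi_{s'}$ stochastically dominates $\pi_s$. The integrand $\varphi'(k(1,y))$ is nondecreasing for $y>0$, so $\partial_lV(t,k(t,s))$ is nondecreasing in $s$. Therefore $\partial_l^2V\ge0$ on $\Omega$.

\textbf{Step 4: comparison.}
Let $(B_t)$ be a standard Brownian motion in $\R^D$, and put $\Lambda_t=\Lambda(t,B_t)$. Then $\Lambda_0=1$, $d\Lambda_t=\langle\nabla\Lambda,dB_t\rangle$, and $\E\Lambda_t^2\le e^{\rho^2}$ for $t\le1$. By~\eqref{eq:grad}, the point $(t,\Lambda_t)$ lies in $\Omega$ for $0<t<1$. It\^o's formula and~\eqref{eq:pde} give
\[
dV(t,\Lambda_t)=\tfrac12\,\partial_l^2V\cdot\Big[\|\nabla\Lambda\|^2-\rho^2\big(\Lambda_t^2-e^{-t\rho^2}\big)\Big]dt+\partial_lV\,\langle\nabla\Lambda,dB_t\rangle .
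\]
The drift is nonpositive by~\eqref{eq:grad} and Step~3. The stochastic integrand has norm at most $\rho\Lambda_t$, so the stochastic integral has mean zero. For $0<\epsilon<1/2$ we obtain
\[
\E V(1-\epsilon,\Lambda_{1-\epsilon})\le\E V(\epsilon,\Lambda_\epsilon).
\]
By~\eqref{eq:boundary}, these random variables are bounded in $L^2$, so we may let $\epsilon\to0$. This gives $\E\varphi(\Lambda_1)\le\E\varphi(C_\rho(\xi))$, as required. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:box}: Detection and IoU Certification}\label{app:main}

We first prove a version of~\eqref{eq:np} for several shifts.

\begin{lemma}\label{lem:shift}
Let $A$ be a nonempty finite set of points within distance $r$ of $w$, with $\dist(w,\conv A)\le\delta\le r$. There is a probability vector $\lambda$ on $A$ such that, for every Borel set $E$,
\[
\sum_{a\in A}\lambda_a\,u_E(a)\ \ge\ \Psi_{r,\delta}(u_E(w)).
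\]
\end{lemma}

\begin{proof}
Translate so that $w=0$. Let $v=\sum_a\lambda_aa$ be the point of $\conv A$ nearest to $0$, and discard the points of weight zero. Put $\delta_0=\|v\|\le\delta$ and $b_a=a-v$. Minimality of $v$ gives $\langle b_a,v\rangle\ge0$ for all $a$. Since $\sum_a\lambda_ab_a=0$, all these inner products vanish. Hence $\|b_a\|\le\rho_0:=(r^2-\delta_0^2)^{1/2}$, and
\[
Y:=\sum_a\lambda_ae^{\langle a,Z\rangle-\|a\|^2/2}
=e^{\langle v,Z\rangle-\delta_0^2/2}\cdot\sum_a\lambda_ae^{\langle b_a,Z\rangle-\|b_a\|^2/2}.
\]
The two factors are independent by orthogonality. The order $\preceq$ is preserved under multiplication by an independent integrable factor, as one sees by conditioning on it. Lemma~\ref{lem:cx} therefore gives
\begin{equation}\label{eq:first}
Y\preceq X_{\delta_0}(\xi_1)\,C_{\rho_0}(\xi_2).
\end{equation}

To pass from $\delta_0$ to $\delta$, let $\eta=(\delta^2-\delta_0^2)^{1/2}$, so that $\rho_0^2=\rho^2+\eta^2$. Put $U_\pm=\frac12X_\rho(\pm\xi_2)$ and $U=U_++U_-=C_\rho(\xi_2)$. Then $C_{\rho_0}(\xi_2)$ has the same law as $U_+X_\eta(\xi_3)+U_-X_\eta(-\xi_3)$. For convex $\varphi$,
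\[
\varphi\big(U_+X_\eta(\xi_3)+U_-X_\eta(-\xi_3)\big)\le
\frac{U_+}{U}\,\varphi\big(UX_\eta(\xi_3)\big)+\frac{U_-}{U}\,\varphi\big(UX_\eta(-\xi_3)\big).
\]
Taking expectations and using the symmetry of $\xi_3$ gives $C_{\rho_0}(\xi_2)\preceq X_\eta(\xi_3)C_\rho(\xi_2)$. The product $X_{\delta_0}(\xi_1)X_\eta(\xi_3)$ has the law of $X_\delta(\xi_1)$. With~\eqref{eq:first}, this proves $Y\preceq W$.

Finally, let $t=u_E(0)$. The cases $t\in\{0,1\}$ are trivial. Otherwise,
\[
\sum_a\lambda_au_E(a)=\E[Y\one_E(Z)]\ \ge\ \kappa_tt-\E(\kappa_t-Y)_+\ \ge\ \kappa_tt-\E(\kappa_t-W)_+=\Psi_{r,\delta}(t).\qedhere
\]
\end{proof}

The next lemma converts statements about sets into statements about percentiles. It allows the output distribution to have atoms.

\begin{lemma}\label{lem:perc}
Fix $w\in\R^D$ and $q,q'\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\psi$ be an increasing homeomorphism of $[0,1]$ such that $\max_iu_E(a_i)\ge\psi(u_E(w))$ for all Borel sets $E$. Then, for every Borel $g:\R^D\to\R$,
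\[
\min_ih_{\psi(q)}(a_i)\ \le\ h_q(w)\ \le\ \max_ih_{1-\psi(1-q)}(a_i).
\]
\item[(b)] If $w\in\Gamma(\cS)$ and some Borel set $E$ has $u_E(w)>q$ and $\max_iu_E(a_i)\le q'$, then $q'$ is not valid.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y<\min_ih_{\psi(q)}(a_i)$ and $E=\{g\le y\}$. Then $u_E(a_i)\le\psi(q)$ for all $i$. Hence $u_E(w)\le q$, and so $h_q(w)\ge y$. Next let $y>\max_ih_{1-\psi(1-q)}(a_i)$ and $E=\{g>y\}$. Then $u_E(a_i)<\psi(1-q)$ for all $i$. Hence $u_E(w)<1-q$, and so $h_q(w)\le y$.

(b) The score $g=1-\one_E$ has $h_q(w)=0$ and $h_{q'}(a_i)=1$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:box}]
Apply Lemma~\ref{lem:shift} to $w=\Gamma(z)$ and $A=A_z$, and then Lemma~\ref{lem:perc}(a) with $\psi=\Psi_{r,\delta}$. This proves both percentile bounds. The IoU bound follows because $B_q(\Gamma(z))\in I_1\times\dots\times I_7$.

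For sharpness, let $\Gamma$ take only the values $0,a_+,a_-$, with anchors $a_\pm$. They form an $(r,\delta)$-hull cover. If $\Psi_{r,\delta}(q)<q'<1$, put $t=\Psi_{r,\delta}^{-1}(q')>q$. By~\eqref{eq:extremal} and Lemma~\ref{lem:perc}(b) with $E=E_t$, the level $q'$ is not valid. If $0<q'<\bar q$, choose $t>1-q$ with $\Psi_{r,\delta}(t)<1-q'$. Then $g=\one_{E_t}$ has $h_q(0)=1$ and $h_{q'}(a_\pm)=0$, so $\bar q$ cannot be lowered.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fine}: Certification from a Chord Bound}

\textbf{Validity.}
Let $z$ lie in a cell $Q$. Put $w=\Gamma(z)$ and $c_Q^2=c_x(Q)^2+c_p(Q)^2$. By Assumption~\ref{ass:fine}, every anchor of $Q$ is within distance $c_Q\le c$ of $w$. For two such anchors $a,a'$, the parallelogram law gives
\[
\Big\|w-\frac{a+a'}2\Big\|^2\le c_Q^2-\frac14\|a-a'\|^2 .
\]
If $m=1$, the two endpoints satisfy $\|a-a'\|=c_Q$. In general, a pair attaining the larger of $c_x(Q)$ and $c_p(Q)$ satisfies $\|a-a'\|^2\ge c_Q^2/2$. The right side is thus at most $\theta^2c^2$, and the anchors form a $(c,\theta c)$-hull cover. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:psi}(b).

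\textbf{Optimality for $m=1$.}
With $r=c$ and $\delta=\sqrt3c/2$, the points $a_-,0,a_+$ form an equilateral triangle of side $c$. Let the planar curve $\gamma$ run from $a_-$ to $0$ along the short circular arc centered at $a_+$, and then from $0$ to $a_+$ along the short arc centered at $a_-$. These arcs are two sides of a Reuleaux triangle, a known example of a curve with increasing chords~\cite{rote}:
\begin{equation}\label{eq:chords}
\|\gamma(z_2)-\gamma(z_3)\|\le\|\gamma(z_1)-\gamma(z_4)\|\qquad(z_1\le z_2\le z_3\le z_4).
\end{equation}
To check this, note that the normal line at an interior point of either arc passes through the center of that arc, which is an endpoint of $\gamma$. Since the Reuleaux triangle is convex, this line separates the earlier part of $\gamma$ from the later part. Moving an endpoint of a chord outward along $\gamma$ therefore never shortens the chord.

Let $\gamma$ be traversed within one grid cell, and extend it by constants on both sides. Let $\Gamma$ follow $\gamma$ in two point cloud coordinates, with all other coordinates fixed. By~\eqref{eq:chords}, Assumption~\ref{ass:fine} holds for every $\tau$, and $c$ is a chord bound. Up to an isometry, every anchor is $a_-$ or $a_+$ and $0\in\Gamma(\cS)$. The sharpness argument of Appendix~\ref{app:main} now applies. \qed

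\subsection{Proof of Theorem~\ref{thm:cell}: Certification from the Cell Radius}

Fix $w=\Gamma(z)$, a corresponding set $A$ of anchors, and a Borel set $E$ with $0<u_E<1$. Let $w^*$ maximize $u_E$ on $\conv A$, and put $q^*=u_E(w^*)$. By~\eqref{eq:np},
\begin{equation}\label{eq:qstar}
q^*\ge\Phi\big(\Phi^{-1}(u_E(w))-\delta\big).
\end{equation}
Write $w^*=\sum_a\lambda_aa$, keeping only the anchors of positive weight. The numbers $\langle\nabla u_E(w^*),a-w^*\rangle$ are nonpositive and have weighted mean zero, so they all vanish. The mean minimizes the mean squared distance, so $\sum_a\lambda_a\|a-w^*\|^2\le R^2$. We can thus choose one of these anchors with $t:=\|a-w^*\|\le R$.

Let $s=\Phi^{-1}(\frac{1+q^*}2)$. We claim that
\begin{equation}\label{eq:slab}
u_E(a)\ge\Phi(s-t)-\Phi(-s-t).
\end{equation}
This is the zero-gradient bound of~\cite{levine,mohapatra}; we include a proof because only one directional derivative is known to vanish. The case $t=0$ is trivial. Otherwise let $G=\langle Z,a-w^*\rangle/t$ and
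\[
f=\one_E(w^*+Z)-\one\{|G|\le s\}.
\]
Then $\E f=0$. Also $\E[fG]=0$, because $\nabla u_E(w^*)=\E[Z\,\one_E(w^*+Z)]$. Let $\ell$ be the affine function that agrees with the convex function $X_t$ at $\pm s$. Both $f$ and $X_t(G)-\ell(G)$ are nonpositive when $|G|\le s$ and nonnegative otherwise. Hence
\[
\E[fX_t(G)]=\E\big[f\cdot(X_t(G)-\ell(G))\big]\ge0,
\]
which is~\eqref{eq:slab}.

The right side of~\eqref{eq:slab} decreases in $t\ge0$, so $u_E(a)\ge\Psi_{R,0}(q^*)$. Validity follows from~\eqref{eq:qstar} and Lemma~\ref{lem:perc}(a).

In the affine case, consecutive pairs of anchors satisfy the hypothesis with $\delta=0$. Let $\Psi_{R,0}(q)<q'<1$, and let $w$ be the midpoint of a largest gap. Take the slab $E$ centered at $w$ and orthogonal to the segment, with $u_E(w)=\Psi_{R,0}^{-1}(q')>q$. Every anchor lies on the segment at distance at least $R$ from $w$, so $u_E(a_i)\le q'$. By Lemma~\ref{lem:perc}(b), $q'$ is not valid. \qed

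\subsection{Proof of Theorem~\ref{thm:rate} and Lemma~\ref{lem:oracle}: Number of Anchors}

Consider the uniform grid of spacing $1/K$, whose cells have diameter $\Delta=\sqrt m/K$. For $z$ in a cell, round each coordinate randomly to obtain a vertex $\hat z$ of that cell with
\[
\E\hat z=z,\qquad \E\|\hat z-z\|^2\le\Delta^2/4.
\]
The anchors of this cell are within $L_1\Delta$ of $\Gamma(z)$, and $\E\Gamma(\hat z)$ belongs to their convex hull.

\textbf{Part (a).}
Fix an integer $J\ge1$ and put $L=\max(2,L_1)$. Let $H_K$ be the set of interior points $z_0$ at which $\Gamma$ is differentiable and
\[
\|\Gamma(z)-\Gamma(z_0)-\Gamma'(z_0)(z-z_0)\|\le\|z-z_0\|/J\qquad\text{whenever }z\in\cS,\ \|z-z_0\|\le\Delta .
\]
By Rademacher's theorem, the sets $H_K$ increase to a set of full measure. Hence only $o(K^m)$ cells miss $H_K$.

On a cell that meets $H_K$, the map $\Gamma$ is within $\Delta/J$ of an affine map, so $\|\E\Gamma(\hat z)-\Gamma(z)\|\le2\Delta/J$. Divide each other cell into $J^m$ equal cubes and add anchors at their vertices. On those cells, every $\Gamma(z)$ is then within $L_1\Delta/J$ of an anchor. We obtain an $(L\Delta,L\Delta/J)$-hull cover with $(K+1)^m+o(K^m)$ anchors, which is at most $(2K)^m$ for large $K$.

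Take $K=\lfloor M^{1/m}/2\rfloor$. By Lemma~\ref{lem:psi}(c), the infimum $\varepsilon_M$ of the losses attainable with at most $M$ anchors satisfies
\[
\limsup_{M\to\infty}M^{1/m}\varepsilon_M\le\frac{2L\sqrt m}{J\sqrt{2\pi}}.
\]
Since $J$ is arbitrary, part (a) follows.

\textbf{Part (b).}
Taylor's formula gives
\[
\|\E\Gamma(\hat z)-\Gamma(z)\|\le\tfrac12L_2\,\E\|\hat z-z\|^2\le L_2\Delta^2/8.
\]
So the grid is a hull cover with $r=L_1\Delta$ and $\delta=\min(r,L_2\Delta^2/8)$. Apply Lemma~\ref{lem:psi}(c).

\textbf{Part (c).}
A set of positive Hausdorff measure has positive Hausdorff content. Hence there is $t_0\in(0,1]$ such that, for every $M$, no $M$ balls of radius $t=t_0M^{-1/m}$ cover $\Gamma(\cS)$. Given the anchors, choose $w\in\Gamma(\cS)$ at distance greater than $t$ from all of them. Every single-anchor level is at most $\Phi(\Phi^{-1}(q)-t)$. Its loss is at least $t$ times the minimum of $\Phi'$ on $[\Phi^{-1}(q)-1,\Phi^{-1}(q)]$, which proves the first claim.

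For the second claim, let $F_n$ be the distribution function of $\chi^2_n$, and let $E=\{y:\|y-w\|^2\le b\}$. The variable $\|a_i+Z-w\|^2$ is noncentral chi-squared. It has the law of $\chi^2_{D+2P}$, where $P$ is Poisson with mean $\|a_i-w\|^2/2\ge t^2/2$. Since $F_n(b)$ decreases strictly with $n$ for $b>0$,
\[
u_E(w)=F_D(b),\qquad u_E(a_i)\le F_D(b)-(1-e^{-t^2/2})\big(F_D(b)-F_{D+2}(b)\big).
\]
Let $b$ decrease to $b_0=F_D^{-1}(q)$, and apply Lemma~\ref{lem:perc}(b). Every valid level has loss at least
\[
(1-e^{-t^2/2})\big(q-F_{D+2}(b_0)\big)\ \ge\ \tfrac14t_0^2\big(q-F_{D+2}(b_0)\big)M^{-2/m},
\]
and $q-F_{D+2}(b_0)>0$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
For $z\in Q$, Assumption~\ref{ass:fine} gives $y\in Y_Q$ with $\|\Gamma(z)-y\|\le c$. The triangle inequality then gives $A_Q\subseteq A_z$ and $\dist(\Gamma(z),\conv A_Q)\le\delta$, and clearly $\delta\le r$. In the setting of part (b), the two maxima are at most $L_1\Delta$ and $L_2\Delta^2/8$. A refinement with spacing $O(K^{-2})$ has a chord bound $c=O(K^{-2})$. Hence $r=O(K^{-1})$ and $\delta=O(K^{-2})$, and Lemma~\ref{lem:psi}(c) applies.
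\end{proof}

\section{Additional Details of the Certification Procedure}\label{app:mc}

The percentiles at the anchors are bounded by order statistics, as in~\cite{chiang,commit}. Fix a failure probability $\beta\in(0,1)$ and a sample size $n$.
\begin{enumerate}
\item Compute a valid level $\uq$ from the geometry of the anchors.
\item Find the largest $k\in\{1,\dots,n\}$ with $\Pr[\mathrm{Bin}(n,\uq)<k]\le\beta$. Abstain if there is none.
\item At each anchor, draw $n$ noisy scores and keep the $k$-th smallest. Return the minimum over the anchors.
\end{enumerate}

\textbf{Soundness.}
Fix an anchor $a$ that minimizes $h_{\uq}$. By right continuity of distribution functions, a noisy score at $a$ is at most $h_{\uq}(a)$ with probability at least $\uq$. So the $k$-th smallest score at $a$ exceeds $h_{\uq}(a)$ with probability at most $\beta$. Outside this event, the output is a lower bound for $h_q(\Gamma(z))$ for all $z\in\cS$. No union bound over the anchors is needed, in line with the intersection--union principle~\cite{berger}.

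\textbf{Cost.}
Let $\eta$ be the detection threshold. Suppose that $\Pr[g(a_i+Z)<\eta]\le q-\varepsilon$ for all $i$, that the loss is at most $\varepsilon/2$, and that $n\ge8\varepsilon^{-2}\log(M/\beta)$. Hoeffding's inequality shows that $k$ exists and exceeds $n(\uq-\varepsilon/4)$. The number of scores below $\eta$ at a given anchor has mean at most $n(\uq-\varepsilon/2)$, so it reaches $k$ with probability at most $\beta/M$. Thus the procedure certifies the threshold $\eta$ with probability at least $1-\beta$.

For a fixed transformation as in Theorem~\ref{thm:rate}(b), this takes $O(\varepsilon^{-2-m/2}\log\frac1{\varepsilon\beta})$ detector calls. The same calculation with the single-anchor level gives $O(\varepsilon^{-2-m}\log\frac1{\varepsilon\beta})$.

\end{document}
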